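# A Subexponential Smoothed Bound for Globally Solving Linear Programs with Complementarity Constraints under a Bounded Exact Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the exact global solution of linear programs with complementarity constraints (LPCCs) that have bounded variables, normalized constraint rows, and independently perturbed costs and right-hand sides. Let $p$ be the number of inequalities. For a fixed noise level, a fixed penalty parameter and bounded data, we show that a global minimizer of the elastic piecewise linear penalty function can be computed in time $2^{o(p)}$ with any prescribed probability less than one. The LPCC itself is solved whenever this penalty is exact. If the constraint matrix has $O(p)$ nonzero entries, the time is $2^{p/(\log p)^{1/2-o(1)}}$. These two bounds use the subexponential 3-SAT algorithm announced in 2026 as a black box. The main new ingredient, which does not depend on that algorithm, is a bound on the number of bases that appear optimal at a very low precision.

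## 1 Introduction

We consider the global solution of the linear program with complementarity constraints (LPCC)

$$\begin{array}{ll} \underset{x,y,w}{\text{minimize}} & c^Tx+d^Ty\\ \text{subject to} & Ax+By\ge f\\ & Mx+Ny+q=w\\ & 0\le y\perp w\ge 0\\ \text{and} & x\in[-1,1]^t,\quad y\in[0,1]^n,\end{array}\tag{1}$$

where $f\in\mathbb R^m$ and $q\in\mathbb R^n$. The feasible set is a union of $2^n$ polyhedral pieces, so $2^n$ linear programs solve the problem.

Jara-Moroni, Pang and Wächter [9] minimize penalty formulations of the LPCC locally with the difference-of-convex algorithm (DCA). Their motivation is that methods with a global guarantee, such as logical Benders decomposition [7] and branch-and-cut [20], rest on enumeration. On their sparse and noisy test problems, the DCA finds good points in seconds, while a mixed-integer solver runs out of time with a few hundred complementary pairs. Later local methods reach B-stationary points [8, 11], but do not address global optimality.

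This paper shows that, for noisy data and a moderate penalty parameter, exponential enumeration can be avoided. When $t+m=O(n)$, we compute a *global* minimizer of a piecewise linear penalty function in time $2^{o(n)}$, with high probability. The function is that of [9], extended so that violations of the linear constraints are penalized too. If the penalty is exact, we obtain an exactly feasible and exactly optimal solution of (1). The answer is always correct; only the running time depends on the noise. We know of no earlier subexponential bound for exact solution in this setting, which remains NP-hard (Section 5).

The starting point is the refutation of the Exponential Time Hypothesis announced in [5, 12]; see [10] for an account. In the form given in [14], a 3-CNF formula with $L$ clauses can be decided in time $2^{O(L/\sqrt{\log L})}$. This does not apply directly to (1). To gain anything, we can spend only $o(\sqrt{\log n})$ clauses on each continuous variable, so the objective value is known only up to an error of $n^{1-o(1)}$. Moreover, a coordinate $y_i$ that is too small to be seen may still determine the optimal piece.

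The usual way to pass from approximate to exact solutions in smoothed analysis [17] is to show that the optimum is separated from its competitors by an inverse-polynomial gap. This was done for linear programs by Spielman and Teng [18], and for integer programs by Beier, Röglin and Vöcking [3, 15]. Such gaps become visible only with $\Omega(\log n)$ bits of precision. We prove instead that $(\log n)^{o(1)}$ bits leave only $2^{o(n)}$ candidates for the optimal basis. The argument gives, near the global minimum, a quantitative form of the generic nondegeneracy studied by Scholtes and Stöhr [16].

Section 2 describes the model and states the main theorem. Section 3 counts the candidate bases, and Section 4 lists them algorithmically. Section 5 presents a class of LPCCs for which the penalty is exact.

## 2 Penalty Functions and the Perturbation Model

Write

$$z\triangleq(x,y),\qquad g\triangleq(c,d),\qquad b\triangleq(f,-q),\qquad G\triangleq\begin{bmatrix}A&B\\ M&N\end{bmatrix},\qquad Z\triangleq[-1,1]^t\times[0,1]^n .$$

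Problem (1) has $r\triangleq t+n$ variables $z_j$ and $p\triangleq m+n+2r$ inequalities. The *slack vector* $s(z)=s(z;b)\in\mathbb R^p$ consists of $Gz-b$ followed by the slacks of the $2r$ bounds. Both $y$ and $w$ are subvectors of $s(z)$. We make two assumptions throughout.

**(A1)** The matrix $G$ is fixed, and each of its rows has $\ell_1$-norm at most one.

**(A2)** The entries of $b$ and $g$ are independent. Each has a unimodal density bounded by $1/\sigma$, where $0<\sigma\le1$.

Assumption (A1) fixes the scale against which the noise is measured. Assumption (A2) holds if arbitrary data are perturbed by Gaussian noise of standard deviation $\sigma$, or by uniform noise on an interval of length $\sigma$.

The *residual* of $z\in Z$ is

$$e(z)\triangleq\big(\max(0,f-Ax-By),\ |\min(y,w)|\big)\in\mathbb R^{m+n},$$

with all operations componentwise. It vanishes exactly at the feasible points. Let $\|\cdot\|$ denote either the *maximum norm* $\|u\|_\infty$ or the *average norm* $\|u\|_1/p$. For a positive integer $\rho$, define

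$$\theta(z)=\theta(z;b,g)\triangleq g^Tz+\rho\,p\,\|e(z)\|,\qquad \theta^*\triangleq\min_{z\in Z}\theta(z).\tag{2}$$

With the average norm, $\theta$ is the elastic $\ell_1$-penalty function. On points that satisfy the linear constraints, it equals the function $c^Tx+d^Ty+\rho\sum_i\min(y_i,w_i)$ of [9, Section 4.1].

Each slack enters at most one component of $e$. Hence $\|e\|$ is a 1-Lipschitz function of the slack vector with respect to $\|\cdot\|$. By (A1),

$$\|s(z;b)-s(z';b')\|\le\|s(z;b)-s(z';b')\|_\infty\le\|z-z'\|_\infty+\|b-b'\|_\infty .\tag{3}$$

Let $v^*$ be the optimal value of (1), with $v^*=\infty$ if (1) is infeasible. Clearly $\theta^*\le v^*$.

**Definition 1.** The penalty is *exact* if $\theta^*=v^*$. □

Exactness for the average norm implies exactness for the maximum norm.

To state the main result, fix a failure probability $\varepsilon\in(0,1)$. Let $S$ be $p$ plus the number of nonzero entries of $G$, and put

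$$\Lambda\triangleq\max(2,\|b\|_\infty,\|g\|_\infty),\qquad K\triangleq\log_2\frac{\rho\Lambda}{\sigma\varepsilon}.$$

The *interaction graph* joins two coordinates of $z$ if they occur in a common row of $G$, where $y_i$ always counts as occurring in the row that defines $w_i$. Arithmetic operations and comparisons on the real data have unit cost.

**Theorem 2.** Assume (A1) and (A2). For every outcome of $(b,g)$, Algorithm 1 below either returns a global minimizer of (1) or correctly reports that the penalty is not exact. With the average norm, it also returns a global minimizer of $\theta$ over $Z$. For each of the following bounds, the parameters of the algorithm can be chosen so that the bound holds with probability at least $1-\varepsilon$.

(a) The running time is at most $2^{SK^2/(\log p)^{1/2-o(1)}}$.

(b) For the average norm, with $\rho,\sigma,\varepsilon$ fixed, the running time is $2^{o(p)}$ whenever $\Lambda\le\log p$, regardless of the number of nonzero entries of $G$.

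(c) The running time is polynomial in $p$ and $K$, given an oracle for 3-SAT formulas with at most $SK^2p^{o(1)}$ clauses.

(d) Given a tree decomposition of width $\omega$ of the interaction graph, the running time is at most $2^{(\omega+1)Kp^{o(1)}}$.

If $S=O(p)$ and $\rho,\Lambda,1/\sigma,1/\varepsilon$ are polylogarithmic in $p$, then (a) reads $2^{p/(\log p)^{1/2-o(1)}}$. It remains subexponential for $K\le(\log p)^{1/5}$. Parts (c) and (d) are meaningful also when these four parameters are polynomial in $p$. For instance, planar interaction graphs have $\omega=O(\sqrt p)$, and (d) then gives time $2^{p^{1/2+o(1)}}$.

Parts (a) and (b), and nothing else in this paper, use the following result. We quote it from the cited preprints and do not reprove it.

**Theorem 3** ([14, Corollary 29]; see also [5, 12]). The satisfying assignments of a 3-CNF formula with $L$ clauses can be counted in time $2^{O(L/\sqrt{\log(2+L)})}$.

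## 3 Counting the Nearly Optimal Bases

For $\eta>0$, let

$$Z(\eta)\triangleq\{z\in Z\mid\theta(z)\le\theta^*+3\rho\eta p\}.$$

Call $I\subseteq\{1,\dots,p\}$ a *candidate at accuracy* $\eta$ if $|I|=r$ and some $z\in Z(\eta)$ satisfies

$$\sum_{i\in I}|s_i(z)|\le\eta p .$$

Such a point $z$ is a *witness* for $I$. We write $\mathcal C(\eta)$ for the set of candidates. With a sufficiently small absolute constant $c_0\in(0,\exp(-6)]$, define

$$\eta_0\triangleq\frac{c_0\,\varepsilon\sigma}{\rho},\qquad\eta_{j+1}\triangleq\eta_j^{22},\qquad\kappa_j\triangleq2^{-j^2}.\tag{4}$$

**Theorem 4.** Assume (A1) and (A2). With probability at least $1-\varepsilon$, the following two statements hold for all $j\ge0$:

$(\mathrm P_j)$ every $z\in Z(\eta_j)$ has at most $r+\kappa_jp$ indices $i$ with $|s_i(z)|\le\eta_j$;

$(\mathrm Q_j)$ $\ |\mathcal C(\eta_{j+1})|\le\exp\big(3(1+j^2)\kappa_jp\big)$.

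Exactness of the penalty is not needed here. The proof alternates between the two statements. Noise in the costs confines the nearly optimal points to few clusters. If few surplus constraints are nearly active, each cluster contributes few candidates. If there are few candidates, noise in the right-hand side leaves still fewer surplus constraints at the next scale.

### 3.1 Perturbation of the costs

For a nonempty compact set $T\subseteq\mathbb R^r$, let $W(T)\triangleq\mathbb E_\xi\max_{z\in T}\xi^Tz$ be its Gaussian width, where $\xi$ is a standard Gaussian vector. The idea of probing a set of nearly optimal points with fresh noise appears, for Gaussian fields, in Ding, Eldan and Zhai [6]. We need the following version.

**Proposition 5.** Let $\psi:Z\to\mathbb R$ be a fixed continuous function and let $\gamma>0$. Define

$$H(g)\triangleq\min_{z\in Z}\,[\,g^Tz+\psi(z)\,],\qquad T(g)\triangleq\{z\in Z\mid g^Tz+\psi(z)\le H(g)+\gamma p\}.$$

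Then $\mathbb E\,W(T(g))\le2p\sqrt{\gamma/\sigma}$.

*Proof.* If $\varphi:\mathbb R\to\mathbb R$ is concave and 1-Lipschitz, then for every $a\in\mathbb R$,

$$\int_{\mathbb R}[\,2\varphi(u)-\varphi(u+a)-\varphi(u-a)\,]\,du=a^2\,[\,\varphi'(-\infty)-\varphi'(\infty)\,]\le2a^2,$$

and the integrand is nonnegative. Let $\xi$ be independent of $g$ and let $\lambda>0$. The symmetry of $\xi_j$ and the bound on the density of $g_j$ give

$$\mathbb E\,[\,\varphi(g_j)-\varphi(g_j+\lambda\xi_j)\,]\le\lambda^2/\sigma .$$

The function $H$ is concave and 1-Lipschitz in each coordinate. Changing one coordinate at a time, we obtain

$$\mathbb E\,[\,H(g)-H(g+\lambda\xi)\,]\le p\lambda^2/\sigma .$$

On the other hand, $H(g+\lambda\xi)\le H(g)+\gamma p+\lambda\min_{z\in T(g)}\xi^Tz$. Therefore $\lambda\,\mathbb E\,W(T(g))\le\gamma p+p\lambda^2/\sigma$. Take $\lambda=\sqrt{\gamma\sigma}$. □

**Proposition 6.** Let $0<\eta\le c_0$, and let $T\subseteq Z$ be nonempty and compact with $W(T)\le\eta^7p$. Then $T$ can be partitioned into at most $\exp(\eta p)$ classes such that, for every $b$, any two points $z,z'$ in one class satisfy

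$$\|s(z;b)-s(z';b)\|_1\le3\eta^3p .$$

*Proof.* Sudakov's inequality [19, Section 7.4] states that if $T$ contains $k$ points at mutual Euclidean distances at least $a$, then $a\sqrt{\ln k}\le C\,W(T)$ for an absolute constant $C$. Put $\alpha\triangleq\eta^3$, and choose a maximal subset of $T$ with mutual distances at least $\alpha^2\sqrt p$. It has at most $\exp(C^2\eta^2p)$ points. Assign every point of $T$ to a nearest one.

Let $\nu_j\triangleq2+\sum_i|G_{ij}|$. By (A1), $\sum_j\nu_j\le p$. Call coordinate $j$ *heavy* if $\nu_j>1/\alpha$; there are at most $\alpha p$ heavy coordinates. Divide the range of each of them into at most $3/\alpha$ intervals of length at most $\alpha$.

Put two points in the same class if they are assigned to the same point and their heavy coordinates lie in the same intervals. The logarithm of the number of classes is at most $C^2\eta^2p+\alpha p\ln(3/\alpha)$, which is at most $\eta p$ when $c_0$ is small enough. Within a class, $\|z-z'\|_1\le\sqrt p\,\|z-z'\|_2\le2\alpha^2p$. Treating the heavy coordinates separately, we get

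$$\|s(z;b)-s(z';b)\|_1\le\sum_j\nu_j|z_j-z_j'|\le\alpha p+\alpha^{-1}\cdot2\alpha^2p=3\alpha p. \qquad\square$$

### 3.2 Perturbation of the right-hand side

We next bound the chance that a given overdetermined set of constraints is nearly active. It is important that the estimate involves the dimension only through the ratio $p/k$.

**Proposition 7.** Let $Q\subseteq\mathbb R^{m+n}$ be an axis-parallel cube of side $\tau$, let $0<\delta<1/2$, and let $J\subseteq\{1,\dots,p\}$ have $r+k$ elements, where $k\ge1$. Then the set

$$E_J\triangleq\{b\in Q\mid\text{some }z\in Z\text{ has }|s_i(z;b)|\le\delta\text{ for all }i\in J\}$$

satisfies

$$\frac{\operatorname{vol}E_J}{\operatorname{vol}Q}\le\left(\frac{22\,\delta\,p}{k\,\tau}\right)^k .$$

*Proof.* If $J$ contains both bounds of one coordinate, then $E_J$ is empty. Otherwise $J$ consists of bounds on $a$ different coordinates and of $r+k-a$ rows of $G$. The set

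$$\mathcal A\triangleq\{b\mid s_J(z;b)=0\text{ for some }z\in\mathbb R^r\}$$

is an affine subspace of codimension at least $k$, because these $r+k-a$ entries of $b$ are affine functions of the $r-a$ remaining coordinates of $z$.

Let $b\in E_J$, with corresponding point $z$. Moving the $a$ coordinates of $z$ to their bounds changes each row slack by at most $\delta$. Hence $E_J\subseteq\mathcal A+2\delta D$, where $D\triangleq[-1,1]^{m+n}$.

Choose a linear map $\Pi$ onto $\mathbb R^k$ that is constant on $\mathcal A$, and give $\mathbb R^k$ the norm whose unit ball is $\Pi D$. Then $\Pi E_J$ lies in a ball of radius $2\delta$. Put $\lambda\triangleq k\tau/(2p)$, and choose a maximal subset of $\lambda\Pi D$ with mutual distances greater than $4\delta$. The balls of radius $4\delta$ around its points cover $\lambda\Pi D$, so there are at least $(\lambda/4\delta)^k$ points.

Lift these points to $\lambda D$. The corresponding translates of $E_J$ are disjoint and lie in one cube of side $\tau+2\lambda$. Thus

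$$\frac{\operatorname{vol}E_J}{\operatorname{vol}Q}\le\left(\frac{4\delta}{\lambda}\right)^k\left(1+\frac kp\right)^{m+n}\le\left(\frac{8\delta p}{k\tau}\right)^k\exp(k),$$

and $8\exp(1)<22$. □

**Proposition 8.** Partition $\mathbb R^{m+n}$ into a grid of cubes of side $\tau$. If a measurable set $E$ occupies at most a fraction $\chi$ of each cube, then $\mathbb P(b\in E)\le\chi\exp(2\tau p/\sigma)$.

*Proof.* By (A2), the density of each $b_i$ has total variation at most $2/\sigma$. Replacing it on every grid interval by its supremum gives a function with integral at most $1+2\tau/\sigma$. The product of these functions dominates the density of $b$ and is constant on each cube. Hence $\mathbb P(b\in E)\le\chi(1+2\tau/\sigma)^{m+n}$. □

### 3.3 Proof of Theorem 4

Statement $(\mathrm P_0)$ always holds, because $\kappa_0=1$. We show for every $j\ge0$ that

$$\mathbb P\big[(\mathrm P_j)\text{ holds, and }(\mathrm Q_j)\text{ or }(\mathrm P_{j+1})\text{ fails}\big]\le2\eta_j.\tag{5}$$

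This proves the theorem, since $\sum_j2\eta_j\le3\eta_0\le\varepsilon$.

Fix $j$ and abbreviate

$$\eta=\eta_j,\quad\eta'=\eta^{22},\quad\tau=\eta^{17},\quad\kappa=\kappa_j,\quad\kappa'=\kappa_{j+1},\quad\Gamma=\exp\big(3(1+j^2)\kappa p\big).$$

We have $\ln(1/\eta)\ge6\cdot22^j$ and $3(1+j^2)\kappa/\kappa'=6(1+j^2)4^j\le6\cdot16^j$. Consequently,

$$\eta\le\kappa'\le\kappa\qquad\text{and}\qquad\Gamma\le\eta^{-\kappa'p}.\tag{6}$$

*Step 1: clusters common to a whole cube.* Partition the space of right-hand sides into a grid of cubes of side $\tau$. For a cube $Q$ with center $b_Q$, define

$$T(Q,g)\triangleq\Big\{z\in Z\;\Big|\;\theta(z;b_Q,g)\le\min_{z'\in Z}\theta(z';b_Q,g)+5\rho\tau p\Big\}.$$

By (3), replacing $b\in Q$ with $b_Q$ changes $\theta$ by at most $\rho\tau p$. Since $\eta'\le\tau$, the set $Z(\eta')$ of every instance $(b,g)$ with $b\in Q$ is contained in $T(Q,g)$.

Call $(Q,g)$ *good* if $W(T(Q,g))\le\eta^7p$. Apply Proposition 5 with $\gamma=5\rho\tau$. Because $20\rho/\sigma\le1/\eta$, it gives $\mathbb E\,W(T(Q,g))\le p\sqrt{\tau/\eta}=\eta^8p$. By Markov's inequality and the independence of $b$ and $g$, the cube containing $b$ forms a good pair with $g$ with probability at least $1-\eta$.

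*Step 2: few candidates in a good cube.* Fix a good pair $(Q,g)$. Call $b\in Q$ *admissible* if $(b,g)$ satisfies $(\mathrm P_j)$. Let $\mathcal I(Q,g)$ be the union of the sets $\mathcal C(\eta')$ over all admissible $b$.

Partition $T(Q,g)$ as in Proposition 6. In each class that contains a witness at accuracy $\eta'$ for some admissible right-hand side, select one such witness $z^\circ$, with right-hand side $b^\circ$. Since $Z(\eta')\subseteq Z(\eta)$, statement $(\mathrm P_j)$ for $(b^\circ,g)$ shows that

$$J^\circ\triangleq\{i\mid|s_i(z^\circ;b^\circ)|\le\eta\}$$

has at most $r+\kappa p$ elements.

Now let $I$ be a candidate at accuracy $\eta'$ for an admissible $b$, with a witness in the same class as $z^\circ$. By (3) and Proposition 6,

$$\sum_{i\in I}|s_i(z^\circ;b^\circ)|\le\eta'p+\tau p+3\eta^3p\le\eta^2p.$$

Hence $|I\setminus J^\circ|\le\eta p\le\kappa p$. As $|I|=r$, we also have

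$$|J^\circ\setminus I|=|J^\circ|-r+|I\setminus J^\circ|\le2\kappa p .$$

So $I$ differs from $J^\circ$ in at most $3\kappa p$ indices. The number of sets with this property is

$$\sum_{\ell\le3\kappa p}\binom p\ell\le\kappa^{-3\kappa p}(1+\kappa)^p\le\kappa^{-3\kappa p}\exp(\kappa p).$$

There are at most $\exp(\kappa p)$ classes, and $\ln(1/\kappa)\le j^2$. Therefore

$$|\mathcal I(Q,g)|\le\kappa^{-3\kappa p}\exp(2\kappa p)\le\Gamma\exp(-\kappa p).\tag{7}$$

In particular, $(\mathrm Q_j)$ holds for every admissible $b\in Q$.

*Step 3: less degeneracy at the next scale.* Let $k\triangleq\lfloor\kappa'p\rfloor+1$. Suppose that $(Q,g)$ is good and that $(\mathrm P_{j+1})$ fails for an admissible $b\in Q$. Then there are $z\in Z(\eta')$ and a set $J$ of $r+k$ indices with $|s_i(z;b)|\le\eta'$ for all $i\in J$. Any $r$ elements of $J$ form a candidate at accuracy $\eta'$. Thus $J$ belongs to a family of at most $|\mathcal I(Q,g)|\binom pk$ sets, and this family depends only on $(Q,g)$.

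By (6), $p/k\le1/\eta$, so $\binom pk\le(3/\eta)^k$. By (7) and Proposition 7 with $\delta=\eta'$, such right-hand sides occupy a fraction of $Q$ that is at most

$$\Gamma\exp(-\kappa p)\left(\frac{66\,\eta'}{\eta^2\tau}\right)^k=\Gamma\exp(-\kappa p)\,(66\eta^3)^k\le\exp(-\kappa p)\,\eta^{k}\le\exp(-\kappa p)\,\eta.$$

Here we used $66\eta\le1$, and $\Gamma\le\eta^{-k}$ from (6).

Finally, fix $g$ and apply Proposition 8 to the union of these sets over all good cubes. Since $2\tau/\sigma\le\eta\le\kappa$, the union has probability at most $\eta$. Together with Steps 1 and 2, this proves (5). □

## 4 The Global Algorithm

Call $z\in Z$ *basic*, with *basis* $I$, if $|I|=r$ and $z$ is the unique solution in $\mathbb R^r$ of the linear system $s_I(z)=0$.

**Proposition 9.** If (1) is feasible, it has a basic global minimizer. For the average norm, $\theta$ always has a basic global minimizer over $Z$.

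*Proof.* Each piece of (1) is a polytope described by sign conditions on the slacks, and a linear function attains its minimum at a vertex. This gives the first claim.

For the second, the hyperplanes $(Gz-b)_i=0$ divide $Z$ into polytopes. On each of them, the first $m$ components of $e$ are affine. The component $|\min(y_i,w_i)|$ equals $\min(y_i,w_i)$ if $w_i\ge0$ and equals $-w_i$ if $w_i\le0$. Hence $\theta$ is concave on each polytope and attains its minimum at a vertex. □

### 4.1 A low-precision test

Fix $\eta\in(0,1/\rho]$ and set

$$\beta\triangleq\lceil\log_2(32\Lambda/\eta)\rceil,\qquad h\triangleq2^{-\beta},\qquad\mu\triangleq\rho\eta p.$$

Thus $\Lambda h\le\eta/32$ and $h\le\eta/64$. A *grid point* is a point of $Z$ whose coordinates are multiples of $h$.

For dense matrices we use the theorem of Batson, Spielman and Srivastava [2]. Given a graph with nonnegative weights on at most $p$ vertices and $\zeta\in(0,1)$, it provides in polynomial time a reweighted subgraph with $O(p/\zeta^2)$ edges whose Laplacian quadratic form is within a factor $1\pm\zeta$ of the original one.

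**Proposition 10.** In time polynomial in $p$ and $\beta$, one can construct a Boolean circuit with $O(S\beta^2)$ gates that computes, at every grid point $z$, values $\tilde s(z)$ and $\tilde\theta(z)$ with

$$\|\tilde s(z)-s(z)\|\le\eta/8\qquad\text{and}\qquad|\tilde\theta(z)-\theta(z)|\le\mu/4.\tag{8}$$

For the average norm, one can alternatively construct such a circuit with $O(p\beta^2/\eta^2)$ gates, in time polynomial in $p$, $\beta$ and $1/\eta$.

*Proof.* Consider a row with $k\ge1$ nonzero entries and $\ell_1$-norm at most 2. Pad it with zeros so that $k$ is a power of two. Round its entries toward zero to numbers $a_jh/k$ with integers $a_j$. This changes its value on $Z$ by at most $h$, and $\sum_j|a_j|\le2k/h$.

By concavity of the logarithm, the $a_j$ have $O(k\beta)$ bits in total. The integer products $a_jz_j/h$ therefore cost $O(k\beta^2)$ gates. Add them in a balanced binary tree. At height $\ell$ there are $k/2^\ell$ partial sums, whose a priori bounds add up to at most $2k/h^2$. By concavity again, they have $O((k/2^\ell)(\beta+\ell))$ bits in total. The tree thus costs $O(k\beta)$ gates.

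Rescale the result, truncate it to a multiple of $h$, and subtract $b_i$ rounded to a multiple of $h$. This gives a number with $O(\beta)$ bits and error at most $3h\le\eta/16$. The slacks of the bounds are computed exactly.

To obtain $\tilde\theta$, round $g$ to multiples of $h$ and evaluate (2) with $\tilde s$ in place of $s$. This costs $O(p\beta^2)$ gates, because $\log_2\rho\le\beta$. The error is at most $hp+\rho p\|\tilde s-s\|\le\mu/4$.

For the second construction, write $G=G^+-G^-$ with the entrywise positive and negative parts. View each part as a weighted bipartite graph between rows and columns, and sparsify it with $\zeta=\eta/16$. Let $\Delta(u,z)\triangleq\sum_{i,j}G^+_{ij}(u_i-z_j)^2$. For $\|u\|_\infty,\|z\|_\infty\le1$,

$$4u^TG^+z=\Delta(u,-z)-\Delta(u,z),\qquad\Delta(u,-z)+\Delta(u,z)\le4\sum_{i,j}G^+_{ij}.$$

So sparsification changes $u^TG^+z$ by at most $\zeta\sum_{i,j}G^+_{ij}$, and likewise for $G^-$. The resulting matrix $\widetilde G$ has $O(p/\eta^2)$ nonzero entries and satisfies $\|(G-\widetilde G)z\|_1\le\eta p/16$ on $Z$. Weighted degrees grow by a factor of at most $1+\zeta$, so its rows have $\ell_1$-norm at most 2. Applying the first construction to $\widetilde G$ gives (8). □

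For $U\in\mathbb R$, let $\mathcal L(U)$ be the collection of sets $I$ for which some grid point $z$ satisfies

$$|I|=r,\qquad\sum_{i\in I}|\tilde s_i(z)|\le\eta p/2,\qquad\tilde\theta(z)\le U+\mu/2.\tag{9}$$

Checking (9) from the indicator vector of $I$ takes $O(p\beta)$ additional gates. Introducing one variable for each gate turns the circuit into a 3-CNF formula whose number of clauses is proportional to the number of gates.

---

**Algorithm 1** Global solution by listing candidate bases

1. Choose a level $j\ge0$. Set $\eta=\eta_{j+1}$ and construct a circuit of Proposition 10.
2. By bisection with satisfiability tests, find the least multiple $U$ of $\mu$ for which some grid point satisfies $\tilde\theta(z)\le U-\mu/2$.
3. List $\mathcal L(U)$ by fixing the bits of the indicator vector of $I$ one at a time. Abandon a partial assignment as soon as it makes (9) unsatisfiable.
4. For each $I\in\mathcal L(U)$, solve $s_I(z)=0$ with the original data. Keep the solution if it is unique and lies in $Z$.
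5. With the average norm, output a kept point that minimizes $\theta$.
6. If some kept point is feasible for (1) and has $g^Tz\le U$, return the best such point. Otherwise report that the penalty is not exact.

---

**Proposition 11.** The outputs of Algorithm 1 are correct for every $(b,g)$ and every $j$. Moreover, $\mathcal L(U)\subseteq\mathcal C(\eta)$. The algorithm uses $O(\beta+p\,|\mathcal C(\eta)|)$ satisfiability tests and solves at most $|\mathcal C(\eta)|$ linear systems.

*Proof.* Rounding a point of $Z$ to the grid changes each slack by at most $h$, and changes $\theta$ by at most $\Lambda hp+\rho hp\le\mu/4$. By (8), the minimum of $\tilde\theta$ over the grid therefore lies in $[\theta^*-\mu/4,\ \theta^*+\mu/2]$. The choice of $U$ gives

$$\theta^*\le U\le\theta^*+2\mu .\tag{10}$$

Let $z$ be basic, with basis $I$ and $\theta(z)\le U$. Its rounding satisfies (9), so $I\in\mathcal L(U)$ and $z$ is kept in Step 4. By Proposition 9 and (10), Step 5 is correct. For the same reason, a global minimizer of (1) is kept whenever $v^*\le U$, and Step 6 then returns one. If $v^*>U$, no feasible point has value at most $U$. The report in Step 6 is then correct, because $v^*>U\ge\theta^*$.

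If $(z,I)$ satisfies (9), then (8) and (10) give $\theta(z)\le\theta^*+3\mu$ and $\sum_{i\in I}|s_i(z)|\le\eta p$. Hence $I\in\mathcal C(\eta)$.

Since $|\theta|=O(\rho\Lambda p)$ on $Z$, Step 2 searches among $O(\Lambda/\eta)$ values and needs $O(\beta)$ tests. In Step 3, every retained partial assignment extends to a member of $\mathcal L(U)$, so at most $1+2p|\mathcal L(U)|$ tests are made. □

### 4.2 Proof of Theorem 2

Correctness follows from Proposition 11. For the running times, we work on the event of Theorem 4, which has probability at least $1-\varepsilon$. At level $j$,

$$\beta=O(22^jK)\qquad\text{and}\qquad\ln|\mathcal C(\eta)|\le3(1+j^2)2^{-j^2}p .\tag{11}$$

(a) Take $j=\lceil\sqrt{\log_2\log_2p}\,\rceil$. Then $\beta\le K(\log p)^{o(1)}$ and $\ln|\mathcal C(\eta)|=O(p\log\log p/\log p)$. Each formula has $O(S\beta^2)$ clauses. By Theorem 3, the logarithm of the time for one test is

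$$O\big(S\beta^2/\sqrt{\log p}\big)\le SK^2/(\log p)^{1/2-o(1)}.$$

Since $S\ge p$ and $K\ge1$, this bound absorbs the number of tests and all remaining work.

(b) For large $p$, take the largest $j$ with $\eta_{j+1}\ge(\log p)^{-1/8}$. Since $\eta_0$ is fixed, $j\to\infty$ as $p\to\infty$, and (11) gives $|\mathcal C(\eta)|\le2^{o(p)}$. Use the second circuit of Proposition 10. As $\beta=O(\log\log p)$, each formula has $O(p(\log p)^{1/4}(\log\log p)^2)$ clauses. Theorem 3 decides it in time $2^{o(p)}$.

(c) Take $j=\lceil\sqrt{2\log_2p}\,\rceil$. Then $2^{-j^2}\le p^{-2}$, so $|\mathcal C(\eta)|=O(1)$. Also $\beta\le K\,2^{O(\sqrt{\log p})}=Kp^{o(1)}$. The claim follows from Propositions 10 and 11.

(d) Use the same level and the first circuit. Answer the tests by dynamic programming over the tree decomposition; binary discretization was combined with treewidth in a similar way for approximation in [4]. The variables on which one slack or one residual component depends form a clique, so they lie in a common bag. Assign each such quantity, each bit of the indicator of $I$, and each term of the rounded cost to one bag containing its variables.

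A state records the grid values in the current bag and four accumulated quantities: the rounded cost, the sum or maximum of the rounded residuals, $|I|$, and $\sum_{i\in I}|\tilde s_i|$. Each of the four takes at most $p\,2^{O(\beta)}$ values. One test therefore costs $2^{O((\omega+1)\beta)}p^{O(1)}$ operations, and the claim follows as in (c). □

## 5 A Class with Exact Penalties

The next result gives a family of LPCCs that Theorem 2 solves outright. In this section, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ applied to matrices denote the induced norms.

**Proposition 12.** Suppose that $m=0$, that $N=\frac12(\mathrm{Id}-R)$ with $\|R\|_\infty\le\frac12$, and that $\|M\|_\infty+\|q\|_\infty\le\frac14$. Then (A1) holds, and the penalty with the maximum norm is exact for every $\rho\ge4\Lambda$. If also $\|R\|_1\le\frac12$, the same holds for the average norm.

*Proof.* Assumption (A1) is immediate. Fix $x\in[-1,1]^t$ and define $\Phi(y)\triangleq\max(0,Ry-2Mx-2q)$. Then $y-\Phi(y)=\min(y,2w)$. The map $\Phi$ is a contraction with factor $\frac12$ in the maximum norm, and its fixed point $y(x)$ satisfies $0\le y(x)\le1$. Thus $(x,y(x))$ is feasible.

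For $y\ge0$ we have $|\min(y,2w)|\le2|\min(y,w)|$. In either norm for which $\Phi$ contracts with factor $\frac12$, it follows that

$$\|y-y(x)\|\le2\|y-\Phi(y)\|\le4\|e(z)\|.$$

Hence $v^*\le g^Tz+4\Lambda p\|e(z)\|\le\theta(z)$ for all $z\in Z$. □

The following examples use uniform noise on $[-\sigma/2,\sigma/2]$ with $\sigma\le\frac14$. Both have $S=O(p)$ and satisfy Proposition 12 with $\rho=8$ for every outcome of the noise.

**Example 13.** The noise does not remove NP-hardness. Take a graph with edge set $\mathcal E$ and no isolated vertices. Introduce a variable $x_u$ for each vertex and, for each orientation $(u,v)$ of each edge, a complementary pair with

$$w_{uv}=\tfrac12y_{uv}-\tfrac1{16}(x_u-x_v)+q_{uv}.$$

Center the data at $c=0$, $d=-\mathbf 1$ and $q=0$. At the center, the objective on the feasible set is $-\frac18\sum_{\{u,v\}\in\mathcal E}|x_u-x_v|$, whose minimum is $-\frac14$ times the size of a maximum cut. The noise changes the optimal value by $O(\sigma|\mathcal E|)$, and a maximum cut has at least $|\mathcal E|/2$ edges. So the optimal value of any outcome approximates the maximum cut within a factor $1+O(\sigma)$. For a small constant $\sigma$, computing such an approximation is NP-hard [1, 13]. □

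**Example 14.** The noise does not make plain branching efficient either. Let $t=n$ and $w_i=\frac12y_i-\frac18x_i+q_i$, with data centered at $c_i=\frac18$, $d_i=-1$ and $q_i=0$. Either branch of pair $i$ contributes $-\frac18+O(\sigma)$ to the value of the linear relaxation, whereas an unbranched pair contributes $-\frac98+O(\sigma)$. A node with $k$ unbranched pairs therefore has relaxation value at most $v^*-k+O(\sigma n)$, and it cannot be closed unless $k=O(\sigma n)$. Any method that only branches on pairs and prunes with these relaxations creates at least $2^{(1-O(\sigma))n}$ leaves. □

## 6 Conclusions and Further Research

Under independent perturbations of the costs and right-hand sides, a coarse description of the penalty function leaves only subexponentially many candidates for the optimal basis. Combined with the recent 3-SAT algorithm, this gives a subexponential method for the exact global solution of bounded, normalized LPCCs with a fixed noise level and a bounded exact penalty parameter.

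The result has three limitations. It is a smoothed bound and says nothing about the worst case. For inverse-polynomial noise, we obtain the reduction in Theorem 2(c) and the bound in Theorem 2(d), but no subexponential bound for general sparsity patterns. Finally, the constants are far too large for the method to compete with the DCA in practice.

It would be interesting to know whether the perturbation of the costs can be dropped for structured problems. The random inverse quadratic programs of [9] have fixed costs and are not covered by (A2), so they are a natural first case.
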